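# On the Regret of the UCB-LP-A Policy: Counterexamples and a Short Corrected Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine the regret bound stated by Soni, Ju, Eryilmaz and Shroff for UCB-LP-A, a policy for bandits with side-observations and randomly available actions. The bound is false as stated. With one activation set and constant rewards, the regret can exceed it by a factor proportional to the number of actions. With two activation sets, the regret can be linear in the horizon $T$. We then give a short proof of a corrected bound, under two conventions that the original analysis already uses. It keeps the original formula, evaluates it at the round where the policy actually stops LP sampling, and adds a term of order $\sqrt{\log T}$. Finally, we show that a different switching rule attains the original inequality, with all its constants, for every sufficiently large horizon.

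## I. Introduction

In a multi-armed bandit problem with side-observations, playing one action also reveals information about others. In applications such as routing and online advertising, only some actions can be played at a given moment. Soni et al. [1] combine these features by drawing the available set at random from a known list.

Their policy, UCB-LP-A, eliminates actions in rounds. It first samples from the solution of a linear program (LP), and later samples the surviving actions directly. Their main result [1, Theorem 1] charges the LP rate up to a deterministic round $\bar m$ and the direct rate afterwards.

Our aim was a simpler proof of that theorem. **We do not prove it as stated, because it is false.** In particular, the policy need not switch at round $\bar m$. Our contributions are the following.

- We give two explicit counterexamples (Theorem 1). The first involves no randomness and holds for every way of breaking ties.
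- We prove a corrected finite-time bound for any switching rule, including the original test (Theorem 2). The proof uses one concentration lemma and one stopping-time lemma. It needs no sum over rounds and no conditioning on a good event.
- We give a switching rule under which the original inequality holds for all large $T$ (Theorem 3).

The only external results we need, beyond elementary probability, are Hoeffding's lemma and Ville's inequality. No lemma of [1] is assumed.

## II. Related Works

**Side-Observation:** Graph feedback was introduced in [2] and studied for stochastic rewards in [3]. The elimination scheme, and the comparison of confidence intervals that we use, are due to Auer and Ortner [4]. Buccapatnam et al. [5] combined this scheme with LP sampling, and our division of the regret into two phases follows [5] and [1]. Marinov et al. [6] showed that the policy of [5] is suboptimal on star graphs. Our first example also has an action that reveals everything, but it contradicts a claimed upper bound. Planning exploration from estimated gaps, as in Theorem 3, is a familiar idea [6], [7].

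**Stochastic Availability:** Regret against the best available action was studied in [8]. The activation-set model, the LP and the policy considered here come from [1], and we know of no other analysis of this policy. Waiting until every base-arm has been observed $n$ times is a variant of the double Dixie cup problem [9]. We bound this wait by the standard exponential-moment argument for an expected maximum.

**Adaptive Sample Counts:** Our concentration lemma applies Robbins' method of mixtures [10], [11]. Related inequalities for square-root boundaries appear in [12] and in the analysis of MOSS [13, Ch. 9].

## III. Problem Formulation

There are $N$ base-arms and $K$ actions. At each step, one of the activation sets $\mathcal K_1,\dots,\mathcal K_A$ is drawn independently of the past, with known probabilities $p_a>0$. The learner must play an action in the drawn set. Every action belongs to some activation set.

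### A. Side-information model

Base-arm outcomes are independent across base-arms and i.i.d. over time. Action $j$ reveals the base-arms in $\mathcal C_j$. Its reward is a known function $f_j\in[0,1]$ of the outcomes in a nonempty set $\mathcal F_j\subseteq\mathcal C_j$, and has mean $\mu_j$. The sets $\mathcal F_j$ cover all base-arms.

The $k$-th *sample* of action $j$ is $f_j$ applied to the $k$-th observations of the base-arms in $\mathcal F_j$. The sample count $T_j$ is thus the smallest observation count in $\mathcal F_j$, and each play of $j$ raises it by one. We write $\hat f_j$ for the mean of these samples.

As usual [13, Ch. 4], we draw each base-arm's sequence of observations in advance. The samples of each action then form an infinite i.i.d. sequence with mean $\mu_j$.

### B. Objective

Each $\mathcal K_a$ has a unique best action $i_a^*$, with mean $\mu_a^*$. Put $\mathcal U_a=\mathcal K_a\setminus\{i_a^*\}$ and $\Delta_{j,a}=\mu_a^*-\mu_j$. The symbol $\sum_{a,j}$ ranges over pairs with $j\in\mathcal U_a$, and we assume that there is at least one such pair. Let $\Delta_{\max}$ be the largest gap and $\Delta_a^{\min}=\min_{j\in\mathcal U_a}\Delta_{j,a}$.

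The regret $\mathrm{Reg}(T)$ is the sum of the gaps of the first $T$ plays. All asymptotic notation refers to $T\to\infty$ on a fixed instance.

## IV. LP Minimization Problem

Fix $\epsilon\in(0,1]$. Let $z^*\ge0$ minimize $\sum_a p_a\sum_{j\in\mathcal K_a}z_{j,a}$ subject to

$$
\sum_a p_a\sum_{j\in\mathcal K_a:\,i\in\mathcal C_j}z_{j,a}\ge1\quad\text{for every base-arm } i,
\qquad
\sum_{j\in\mathcal K_a}z_{j,a}\ge\epsilon\quad\text{for every } a.
$$

Write $Z_a^*=\sum_j z^*_{j,a}$ and $Z^*_{\max}=\max_a Z_a^*$. An *LP step* plays $j$ with probability $z^*_{j,a}/Z_a^*$ when $\mathcal K_a$ is drawn.

Let $v_i$ be the probability that an LP step observes base-arm $i$, and let $v_{\min}=\min_i v_i$. Define

$$
\gamma_{j,a}=\frac{p_a z^*_{j,a}Z^*_{\max}}{Z^*_a},\qquad \Gamma=\sum_{a,j}\gamma_{j,a}\Delta_{j,a}.
$$

The first constraint gives $v_{\min}\ge1/Z^*_{\max}$. Hence the expected regret of one LP step is

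$$
\Gamma/Z^*_{\max}\le\Gamma v_{\min}. \tag{1}
$$

## V. UCB-LP-A Policy

### A. UCB-LP-A Explained

Rounds are indexed by $\mathcal M=\{0,\dots,\lfloor\frac12\log_2T\rfloor-1\}$. For $m\in\mathcal M$, put

$$
\ell_m=\log(T4^{-m}),\qquad L(m)=2\cdot4^m\ell_m,\qquad n(m)=\lceil L(m)\rceil,\qquad W(k,m)=\sqrt{\frac{\ell_m}{2k}}.
$$

Also set $L(-1)=n(-1)=0$. Since $\ell_m\ge\log4>1$, both $L$ and $n$ are increasing. Note that $W(k,m)\le2^{-m-1}$ when $k\ge n(m)$.

Each activation set keeps a round counter and a set $\mathcal B_a$ of *active* actions, initially $\mathcal K_a$. Its quota for round $m$ is met once $T_j\ge n(m)$ for all $j\in\mathcal B_a$. When the round ends, the set removes every $j$ with

$$
\hat f_j+W(T_j,m)<\max_{i\in\mathcal B_a}\{\hat f_i-W(T_i,m)\}. \tag{2}
$$

There are two kinds of rounds.

- In a *forced-sync* round, the policy takes LP steps until all sets meet their quotas. All sets then end the round together.
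- In an *independent* round, a set plays any active action that is below quota. Its round ends as soon as there is none.

A set that has only one active action, or has finished all rounds, plays its empirically best active action instead.

The kind of round is chosen by a test. For $\bar{\mathcal B}=(\mathcal B_a)_a$, let

$$
w_j=\sum_{a:\,j\in\mathcal B_a}\frac{p_a}{|\mathcal B_a|},\qquad
R(\bar{\mathcal B})=\sum_{i\in\bigcup_a\mathcal B_a}\frac{w_i}{\sum_{j:\,\mathcal F_i\subseteq\mathcal C_j}w_j}.
$$

Round $m$ is forced-sync if

$$
1/v_{\min}\le2^{1-m}R(\bar{\mathcal B}). \tag{3}
$$

Since $R\le K$ and $v_{\min}\le1$, the test can pass only when $m\le1+\log_2K$.

### B. Amended Policy Explained

Our upper bounds use two conventions. The appendix of [1] relies on both, although its pseudocode enforces neither.

- **(P1)** In a forced-sync round every set takes LP steps, even if it has only one active action.
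- **(P2)** Once the policy leaves the forced-sync phase, it does not return.

We call the result the *amended policy*. A *switching rule* decides from the history, before each round, whether the forced-sync phase continues. Test (3) is one such rule.

Let $\sigma$ be the last forced-sync round, with $\sigma=-1$ if there is none. To define $\sigma$, we let the run continue past time $T$ if necessary. Regret is always counted only up to time $T$.

## VI. Theoretical Result

For $j\in\mathcal U_a$, let $m_{j,a}$ be the least integer $m$ with $2^{-m}<\Delta_{j,a}/2$. Then $m_{j,a}\ge2$ and $2^{m_{j,a}}\le4/\Delta_{j,a}$. Optimal actions have $m_{j,a}=\infty$.

**Assumption 1.** We have $m_{j,a}\in\mathcal M$ for all $a$ and all $j\in\mathcal U_a$.

The statement in [1] needs this assumption in order to be defined. It holds if every positive gap is at least $8/\sqrt T$. The condition $\Delta_{j,a}>2/T$ given in [1] does not imply it.

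Put

$$
\mathcal G_{m,a}=\{j\in\mathcal K_a:m_{j,a}\ge m\}=\{j\in\mathcal K_a:\Delta_{j,a}\le2^{2-m}\}.
$$

Let $\bar m$ be the largest $m\in\mathcal M$ for which $(\mathcal G_{m,a})_a$ passes (3). Define

$$
\Phi(s)=\Gamma L(s)+\sum_{a,j}\Delta_{j,a}\bigl(L(m_{j,a})-L(s)\bigr)^+,
$$

$$
C=\sum_{a,j}(\gamma_{j,a}+1)\Delta_{j,a}+\Delta_{\max}\sum_{a,j}\left(\frac{32}{3(\Delta_a^{\min})^2}+\frac{32}{\Delta_{j,a}^2}\right).
$$

After collecting terms, [1, Theorem 1] is the claim that

$$
\mathbb E[\mathrm{Reg}(T)]\le\Phi(\bar m)+C. \tag{4}
$$

**Theorem 1 (Counterexamples).** *Claim (4) is false.*

*(a) For each integer $r\ge7$, there is an instance with one activation set, constant rewards and $K=5\cdot2^{r-1}-4$ actions on which UCB-LP-A satisfies*

$$
\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\Phi(\bar m)+C}\ge\frac K{250}>1.
$$

*This holds with or without (P1) and (P2), and for any choices made in independent rounds.*

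*(b) There is an instance with two activation sets and five actions on which UCB-LP-A without (P1) has $\mathbb E[\mathrm{Reg}(T)]\ge(1/8-o(1))T$, while $\Phi(\bar m)+C=O(\log T)$.*

*Proof (Sketch).* Removing actions can increase $R$. Test (3) can therefore fail before round $\bar m$, which forces plays that (4) does not charge for. In (b), a set stops playing the only LP action that observes certain base-arms, and a round never ends. Appendix A has the complete argument.

The corrected bound uses the constant

$$
C_0=\sum_{a,j}(\gamma_{j,a}+1)\Delta_{j,a}+\Delta_{\max}\sum_{a,j}\frac{35}{\Delta_{j,a}^2}<C.
$$

**Theorem 2 (Corrected bound).** *Under Assumption 1, the amended policy with any switching rule satisfies*

$$
\mathbb E[\mathrm{Reg}(T)]\le\mathbb E[\Phi(\sigma)]+C_0+\Gamma\Bigl(2\sqrt{\mathbb E[n(\sigma)]\log N}+\log N\Bigr). \tag{5}
$$

*Under test (3), the last term is $O(\sqrt{\log T})$.*

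*Proof (Sketch).* We treat the whole forced-sync phase as a single waiting time. Afterwards, outside an event of probability $O(1/T)$, a suboptimal action is played only while its count rises from $n(\sigma)$ to $n(m_{j,a})$. Appendix B has the complete argument.

The last term of (5) repairs a separate step of [1], which takes the expected time to observe every base-arm $n$ times to be $n/v_{\min}$. That is only a lower bound. For example, if each step reveals one of two equally likely base-arms, seeing both takes three steps on average, whereas $1/v_{\min}=2$.

To recover (4) itself, we replace test (3) by the following *plug-in rule*.

1. Run round 0 as a forced-sync round. At its end, compute $\hat\Delta_{j,a}=\max_{i\in\mathcal K_a}\hat f_i-\hat f_j$ for all $j\in\mathcal K_a$.
2. With $\eta=(\log T)^{-1/4}$, set $\hat{\mathcal G}_{m,a}=\{j\in\mathcal K_a:\hat\Delta_{j,a}\le2^{2-m}+2\eta\}$.
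3. Let $\hat m$ be the largest $m\in\mathcal M$ for which $(\hat{\mathcal G}_{m,a})_a$ passes (3), or $0$ if there is none. Take $\sigma=(\hat m-1)^+$.

**Theorem 3 (Original bound, new rule).** *Fix an instance for which $\bar m$ exists. There is a $T_0$ such that the amended policy with the plug-in rule satisfies (4) for every $T\ge T_0$. At every horizon for which (4) is defined, it therefore satisfies (4) with the time-independent constant $\max\{C,T_0\}$ in place of $C$.*

*Proof (Sketch).* With probability $1-o(1/\log T)$, we have $\hat m=\bar m$ and each suboptimal action is removed by round $m_{j,a}-1$. The saving of one round absorbs the last term of (5). Appendix C has the complete argument.

## VII. Conclusion and Future Work

The main theorem of [1] fails for the policy as published, and it still fails under the conventions of its own proof. Its formula is valid for the amended policy at the actual switching round, up to a lower-order term.

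A plug-in switching rule restores the original inequality for large horizons. The threshold $T_0$ depends on the instance and may be very large. We leave open whether some rule attains (4), with the constant $C$, at every horizon.

## Appendix A. Proof of Theorem 1

In both instances the base-arms are the actions, $\mathcal F_j=\{j\}$, and action $j$ has constant reward $\mu_j$. We take $T$ large, so that Assumption 1 and the gap condition of [1] hold. For fixed $m$, we have $L(m)=2\cdot4^m\log T+O(1)$.

### A. One activation set

Let $q=2^{r-1}-6$. The actions are $o$, $h$, a set $I$ of size $q$, and a set $Q$ of size $2^{r+1}$. Thus $K=5q+26$. Let $\mu_o=1$, and specify the rest as follows.

| Action $j$ | $\mathcal C_j$ | Gap | $m_{j,1}$ |
|---|---|---|---|
| $o$ | $\{o\}$ | $0$ | $\infty$ |
| $h$ | all base-arms | $3\cdot2^{-r}$ | $r$ |
| $j\in I$ | $\{j\}\cup Q$ | $\frac32\cdot2^{-r}$ | $r+1$ |
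| $j\in Q$ | $\{j\}$ | $\frac34\cdot2^{-r}$ | $r+2$ |

Only $h$ observes base-arm $h$, and $h$ observes everything. So the unique LP solution puts weight 1 on $h$ and 0 elsewhere. Hence $v_{\min}=1$ and $\Gamma=3\cdot2^{-r}$. Test (3) becomes

$$
R(\mathcal B)=\sum_{i\in\mathcal B}\frac1{|\{j\in\mathcal B:i\in\mathcal C_j\}|}\ge2^{m-1}.
$$

*The claimed bound.* The set $\mathcal G_{r+2,1}=Q\cup\{o\}$ has $R=2^{r+1}+1$, so it passes the test in round $r+2$. For $m>r+2$, the set $\mathcal G_{m,1}=\{o\}$ fails. Thus $\bar m=r+2$, and

$$
\Phi(\bar m)+C=\Gamma L(r+2)+C=96\cdot2^r\log T+O(1). \tag{6}
$$

*Rounds $0$ to $r-1$.* While all actions are active,

$$
R=1+\frac12+\frac q2+\frac{2^{r+1}}{q+2}>\frac q2+4>2^{r-2}.
$$

So each round $m\le r-1$ that begins with all actions active is forced-sync. It plays only $h$ and ends with every count equal to $n(m)$.

Rule (2) then removes exactly the actions whose gap exceeds $2W(n(m),m)$. For large $T$, this threshold lies in $[0.9\cdot2^{-m},\,2^{-m}]$. Consequently nothing is removed in rounds $m\le r-2$, and only $h$ is removed in round $r-1$.

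*Round $r$.* Since $2^{r+1}<5(q+1)$, we now have

$$
R=1+q+\frac{2^{r+1}}{q+1}<q+6=2^{r-1}.
$$

Round $r$ is therefore independent. It finishes by time $Kn(r)<T$. No action in $I$ is observed by another active action, so each must be played $n(r)-n(r-1)$ times. This gives

$$
\mathrm{Reg}(T)\ge q\cdot\tfrac32\,2^{-r}\bigl(n(r)-n(r-1)\bigr)=\tfrac94\,q\,2^r\log T+O(1). \tag{7}
$$

The ratio of (7) to (6) tends to $3q/128$. This is at least $K/250$ because $q\ge58$. For example, at $r=7$ the claimed coefficient of $\log T$ is $12288$, while the actual one is at least $16704$.

### B. Two activation sets

Take $\mathcal K_1=\{g,h\}$ and $\mathcal K_2=\{u,b,c\}$, each with probability $1/2$. Let $\mathcal C_h=\{g,h,b,c\}$, and let every other action observe only itself. Set

$$
\mu_g=\mu_b=1,\qquad\mu_u=\mu_c=\tfrac34,\qquad\mu_h=\tfrac14.
$$

The constraints for base-arms $h$ and $u$ force $z_{h,1}\ge2$ and $z_{u,2}\ge2$. These two weights suffice, so they form the unique LP solution. Thus $v_{\min}=1/2$, and (3) reads $R\ge2^m$.

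While all actions are active, $h$ and $u$ each contribute 1 to $R$, so the test passes for $m=0,1$. In particular $\bar m$ exists, and $\Phi(\bar m)+C=O(\log T)$.

An LP step plays $h$ or $u$ with equal probability. By the law of large numbers, the following holds for $m=0,1$ with probability $1-o(1)$: at the first time both have been played at least $n(m)$ times, neither has been played more than $\frac32L(m)$ times.

On this event, the sum of any two widths in (2) lies in $[0.8\cdot2^{-m},\,2^{-m}]$. Hence round 0 removes nothing and round 1 removes only $h$. Both rounds are over by time $3L(1)$.

Now $R=4$, so round 2 is forced-sync. The first set has the single active action $g$ and always plays it. The second set always plays $u$. Base-arm $b$ is never observed again, and its count stays at most $\frac32L(1)<n(2)$.

The round therefore never ends. Each remaining step has expected regret $\frac12\cdot\frac14=\frac18$. ∎

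## Appendix B. Proof of Theorem 2

Lemmas 1 and 2 are proved in Appendix D.

### A. Definition of the event $E$

Fix $a$ and $j\in\mathcal U_a$. Write $*=i_a^*$, $\Delta=\Delta_{j,a}$ and $\theta=2^{-m_{j,a}-1}$, so that $4\theta<\Delta$.

Apply Lemma 1 with $n=n(m_{j,a})$, this $\theta$, and $\delta=\Delta/2$. Do so once for the samples of $j$ and once for one minus the samples of $*$. The four resulting events have total probability at most

$$
\frac{2\cdot4^{m_{j,a}}}T+\frac e{T\Delta^2}\le\frac{35}{T\Delta^2}. \tag{8}
$$

Let $E$ be the event that none of them occurs, for any pair $(a,j)$.

Suppose $E$ holds, and consider the end of a round $m$ of set $a$ in which $j$ and $*$ are both active. Excluding the events of Lemma 1(ii) gives

$$
\hat f_j-W(T_j,m)<\mu_j+\tfrac\Delta2=\mu_a^*-\tfrac\Delta2<\hat f_*+W(T_*,m).
$$

So $*$ is never removed from $\mathcal B_a$. If $m=m_{j,a}$, both widths are at most $\theta$, and excluding the events of Lemma 1(i) gives

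$$
\hat f_j+W(T_j,m)<\mu_j+2\theta<\mu_a^*-2\theta<\hat f_*-W(T_*,m).
$$

So $j$ is removed from $\mathcal B_a$ by the end of round $m_{j,a}$.

### B. Regret Analysis

Split $\mathrm{Reg}(T)=\mathrm{Reg}^{\rm sync}+\mathrm{Reg}^{\rm ind}$ into the forced-sync steps and all later steps.

Let $\tau$ be the number of forced-sync steps up to time $T$. Whether a step is forced-sync is decided before that step. Hence (1) and Lemma 2 give

$$
\mathbb E[\mathrm{Reg}^{\rm sync}]\le\Gamma v_{\min}\mathbb E[\tau]\le\Gamma\Bigl(\sqrt{\mathbb E[n(\sigma)]}+\sqrt{\log N}\Bigr)^2. \tag{9}
$$

When the forced-sync phase ends, every active action has at least $n(\sigma)$ samples. On $E$, set $a$ afterwards plays $j\in\mathcal U_a$ only while $j$ is active and $T_j<n(m_{j,a})$. Each such play raises $T_j$. Therefore

$$
\mathrm{Reg}^{\rm ind}\le\sum_{a,j}\Delta_{j,a}\bigl(n(m_{j,a})-n(\sigma)\bigr)^++T\Delta_{\max}\mathbf 1_{E^c}. \tag{10}
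$$

Take expectations in (10), bound $\mathbb P(E^c)$ by summing (8), and add (9). Using $L\le n\le L+1$ yields (5).

Under test (3) we have $\sigma\le1+\log_2K$, so $n(\sigma)=O(\log T)$. This gives the last assertion. ∎

## Appendix C. Proof of Theorem 3

For large $T$, the number $\bar m$ does not depend on $T$. Put $s=(\bar m-1)^+$.

Let $H$ be the event that, for every action $j$ and every $k\ge n(0)$, the mean of the first $k$ samples of $j$ is within $\eta$ of $\mu_j$. By Lemma 1(i),

$$
\mathbb P(H^c)\le2Ke^{-4\sqrt{\log T}}=o(1/\log T).
$$

Since $\eta\to0$, two facts hold for all large $T$.

1. **On $H$ we have $\sigma=s$.** Indeed, $|\hat\Delta_{j,a}-\Delta_{j,a}|\le2\eta$, so $\mathcal G_{m,a}\subseteq\hat{\mathcal G}_{m,a}$. Only the finitely many $m\le1+\log_2K$ can pass (3). For these $m$, every gap above $2^{2-m}$ eventually exceeds $2^{2-m}+4\eta$. Thus $\hat{\mathcal G}_{m,a}=\mathcal G_{m,a}$ and $\hat m=\bar m$.

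2. **On $E\cap H$, each $j\in\mathcal U_a$ is removed by the end of round $m_{j,a}-1$.** If $j$ is active in that round, then at its end $\hat f_{i_a^*}-\hat f_j\ge\Delta_{j,a}-2\eta>2^{1-m_{j,a}}$. The last quantity bounds the sum of the two widths.

Since $\sigma\le1+\log_2K$ always, the first fact gives $\mathbb E[n(\sigma)]=n(s)+o(1)$. On $E\cap H$, inequality (10) holds with $s$ and $m_{j,a}-1$ in place of $\sigma$ and $m_{j,a}$. On $E\setminus H$, the right side of (10) is $O(\log T)$, which contributes $o(1)$ in expectation. Together with (8) and (9), this gives

$$
\mathbb E[\mathrm{Reg}(T)]\le\Psi+C_0+\Gamma\cdot O(\sqrt{\log T})+o(1), \tag{11}
$$

where

$$
\Psi=\Gamma L(s)+\sum_{a,j}\Delta_{j,a}\bigl(L(m_{j,a}-1)-L(s)\bigr)^+.
$$

Suppose first that $\Gamma=0$ and that $m_{j,a}\le\bar m$ for all suboptimal pairs. Then $\Psi=\Phi(\bar m)=0$. Since $C_0<C$, (11) gives (4) for large $T$.

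In every other case, $\Phi(\bar m)-\Psi=\kappa\log T+O(1)$ for some $\kappa>0$:

- If $\bar m\ge1$, then $\Psi=\frac14\Phi(\bar m)+O(1)$, and the coefficient of $\log T$ in $\Phi(\bar m)$ is positive.
- If $\bar m=0$, the difference equals $\sum_{a,j}\Delta_{j,a}\bigl(L(m_{j,a})-L(m_{j,a}-1)\bigr)$.

This difference dominates the error terms in (11), so (4) again holds for large $T$. The final assertion of the theorem follows from $\mathrm{Reg}(T)\le T$ and $\Phi\ge0$. ∎

## Appendix D. Supplementary Material

We use two classical facts.

- **Hoeffding's lemma [14].** If $Y\in[0,1]$ has mean $\mu$, then $\mathbb E[e^{\lambda(Y-\mu)}]\le e^{\lambda^2/8}$ for every real $\lambda$.
- **Ville's inequality [15].** If $(M_k)$ is a nonnegative supermartingale with $M_0=1$, then $\mathbb P(\exists k:M_k\ge c)\le1/c$ for every $c>0$.

The count $T_j$ can depend on the samples through earlier eliminations. Applying Hoeffding's inequality conditionally on this count, as in [1, Lemma 4], is therefore not justified. The next lemma covers all counts at once.

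**Lemma 1.** *Let $Y_1,Y_2,\dots\in[0,1]$ be i.i.d. with mean $\mu$, and let $x_k=\frac1k\sum_{i\le k}Y_i-\mu$. For $n\ge1$ and $\theta,\delta>0$:*

*(i)* $\ \mathbb P(\exists k\ge n:\ x_k\ge\theta)\le e^{-2n\theta^2}$;

*(ii)* $\ \mathbb P\bigl(\exists m\in\mathcal M,\ \exists k\ge n(m):\ x_k\ge\delta+W(k,m)\bigr)\le\dfrac e{8T\delta^2}$.

*Proof.* By Hoeffding's lemma with $\lambda=4\theta$, the process

$$
S_k(\theta)=\exp\bigl(2k(2\theta x_k-\theta^2)\bigr),\qquad S_0(\theta)=1,
$$

is a supermartingale. If $k\ge n$ and $x_k\ge\theta$, then $S_k(\theta)\ge e^{2n\theta^2}$. Ville's inequality gives (i).

For (ii), mix over $\theta$ with the probability density $\delta\theta^{-2}$ on $[\delta,\infty)$. By Tonelli's theorem,

$$
M_k=\int_\delta^\infty S_k(\theta)\,\delta\theta^{-2}\,d\theta
$$

is a nonnegative supermartingale with $M_0=1$.

Suppose that $k\ge n(m)$ and $x_k\ge x:=\delta+W(k,m)$. Write $\ell=\ell_m>1$, $u=(2k)^{-1/2}$ and $t=\delta/u$, so that $x=u(t+\sqrt\ell)$. The interval $[x-u,x]$ lies in $[\delta,\infty)$, and on it

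$$
S_k(\theta)\ge\exp\left(\frac{x^2-(\theta-x)^2}{u^2}\right)\ge e^{(t+\sqrt\ell)^2-1}.
$$

Integrate over this interval, and use $(t+\sqrt\ell)^2\le\ell e^{2t\sqrt\ell}$ and $e^{t^2}\ge2t$. We obtain

$$
M_k\ge\frac{t\,e^{(t+\sqrt\ell)^2-1}}{(t+\sqrt\ell)^2}
\ge\frac{2t^2e^{\ell-1}}\ell
=\frac{4k\delta^2e^{\ell-1}}\ell
\ge\frac{8T\delta^2}e.
$$

The last step uses $k\ge2\cdot4^m\ell$ and $e^\ell=T4^{-m}$. This threshold does not depend on $m$ or $k$, so one application of Ville's inequality gives (ii). ∎

**Lemma 2.** *For the amended policy with any switching rule, the number $\tau$ of forced-sync steps up to time $T$ satisfies*

$$
v_{\min}\,\mathbb E[\tau]\le\Bigl(\sqrt{\mathbb E[n(\sigma)]}+\sqrt{\log N}\Bigr)^2.
$$

*Proof.* By (P1) and (P2), $\tau$ is a bounded stopping time and steps $1,\dots,\tau$ are LP steps. Let $O_i(t)$ be the number of observations of base-arm $i$ in the first $t$ steps.

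If $\tau\ge1$, some quota was still unmet just before step $\tau$. Hence $\min_iO_i(\tau)\le n(\sigma)$. This also holds when $\tau=0$.

Fix $\lambda>0$ and put $\beta=v_{\min}\lambda/(1+\lambda)$. In conditional expectation, an LP step multiplies $e^{-\lambda O_i}$ by

$$
1-v_i(1-e^{-\lambda})\le e^{-\beta},
$$

because $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. So $e^{\beta t-\lambda O_i(t)}$, stopped at $\tau$, is a supermartingale. By Jensen's inequality,

$$
\exp\bigl(\beta\,\mathbb E[\tau]-\lambda\,\mathbb E[n(\sigma)]\bigr)
\le\mathbb E\bigl[e^{\beta\tau-\lambda n(\sigma)}\bigr]
\le\sum_{i=1}^N\mathbb E\bigl[e^{\beta\tau-\lambda O_i(\tau)}\bigr]\le N.
$$

Thus $v_{\min}\mathbb E[\tau]\le(1+\lambda)\mathbb E[n(\sigma)]+(1+1/\lambda)\log N$. Taking the infimum over $\lambda>0$ completes the proof. ∎
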